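# Variance Recovery in Narrowing 1-Lipschitz Layers: A Local Maximum Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-Orthogonal-Layers (AOL) and feedforward SDP-based Lipschitz Layers (SLL) lose most of their signal under Gaussian initialization. A layer with $d$ outputs and $n\ge d$ white inputs has total output variance of order $\sqrt d$, although $d$ is possible. This paper asks whether local optimization of the weights can always recover the lost variance. The answer depends on the shape of the layer. For $n\le d+1$, every local maximum of the output variance is global. For $n\ge(1+\varepsilon)d$, there are local maxima of value $O_\varepsilon(d^{7/8})$. For $n\ge 2d$, the worst local maximum has value $\Theta(\sqrt d)$, the same order as the initialization. As a consequence, linear AOL autoencoders have local minima that explain a vanishing fraction of the input variance, and no larger 1-Lipschitz decoder removes them.

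## 1 Introduction

A classifier with Lipschitz constant one turns its output margin into a guarantee against adversarial perturbations (Tsuzuku et al., 2018). Such classifiers are built from constrained layers, using for example Spectral Normalization (Miyato et al., 2018), Almost-Orthogonal-Layers (Prach and Lampert, 2022) or SDP-based Lipschitz Layers (Araujo et al., 2023). The last two only rescale the columns of a free weight matrix by an explicit formula.

This rescaling has a cost. Juston et al. (2025) showed that, under standard initializations, it makes the variance of the signal and of the gradient decay rapidly with depth. The design of AOL relies on training to repair such a loss, since weights with a larger output range should reach a smaller training loss (Prach and Lampert, 2022). This paper asks whether the repair can be blocked. If an optimizer is asked for nothing except more output variance, can it stop while the decay is still present?

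For a layer with $n$ inputs and $d$ outputs, the total output variance under white input is called the *gain*. Its maximum is $\min(n,d)$. The following results hold for both AOL and SLL.

- Every local maximum of the gain is global if $n\le d+1$. For all shapes, every local maximum has gain at least $\sqrt{\min(n,d)}$ (Theorem 2).
- For $n\ge2d$, local maxima of gain $O(\sqrt d)$ are constructed, so the lower bound has the right order (Theorem 6).
- For $n\ge(1+\varepsilon)d$, local maxima of gain $O_\varepsilon(d^{7/8})$ are constructed. Hence one is the exact threshold on the ratio $n/d$ above which a local maximum can lose almost all of the variance (Theorem 9).
- The maxima with $n=2d$ give poor local minima of a least-squares training loss (Theorem 10).

The layer model follows Juston et al. (2025). The results describe the worst case of the landscape, and do not say how often training reaches these points.

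## 2 Related Work

The variance analysis of deep networks goes back to Glorot and Bengio (2010) and He et al. (2015). Juston et al. (2025) carried it over to AOL and SLL with generalized normal weights, and observed that deep networks of this kind often fail to train. Juston et al. (2026) treated a different normalization, for which a large initial scale restores most of the variance. These works evaluate the variance at a random starting point. Prach and Lampert (2022) observed that trained AOL weights are nearly orthogonal. Araujo et al. (2023) showed that, for fixed weights, AOL comes closest to orthogonality among the rescalings certified by diagonal dominance. None of these works examines local maxima over the weights.

The closest mathematical work is that of Leinster and Meckes (2016). In their terms, the gain is the diversity of order zero, with column lengths as abundances and absolute cosines as similarities. Theorem 1 is a local form of their result that maximum diversity does not depend on the order, and the balancing step in Theorem 2 follows their Lemma 5.3. Their similarities are fixed, whereas here the directions of the columns also move.

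For columns of equal length, the problem is related to the frame energy $\sum_{i,j}|\langle w_i,w_j\rangle|^p$ with $p=1$. Global minimizers of these energies are studied by Glazyrin and Park (2020) and Bilyk et al. (2021). For $p=2$ every local minimizer is global (Benedetto and Fickus, 2003), as is also true for unconstrained linear autoencoders (Baldi and Hornik, 1989; Zhu et al., 2020). The local maxima found here rest on the kinks of the absolute value. Sharp spurious minima of a different nonsmooth problem were found by Wang et al. (2026).

Three tools are borrowed. Theorem 3 combines a dual certificate with a transversality condition, as in Chandrasekaran et al. (2011). The graph of Section 6 is a signed variant of the symplectic covers of complete graphs (see Godsil and Hensel, 1992). The polynomial of Section 7 comes from a clique inequality of Padberg (1989).

## 3 Feed Forward Gain

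Let $W\in\mathbb R^{d\times n}$ have nonzero columns $w_1,\dots,w_n$, as all weight matrices in this paper do. Write $r_i=\|w_i\|$ and $A=W^TW$, and let $|A|$ be the entrywise absolute value. The AOL layer is $x\mapsto\bar Wx+b$, where

$$\bar W=WT^{-1/2},\qquad T=\operatorname{diag}(T_i),\qquad T_i=\sum_j|A_{ij}|.$$

Its gain is

$$\Gamma(W)=\|\bar W\|_F^2=\sum_i\frac{r_i^2}{T_i}.$$

Since $\|\bar W\|_2\le1$ (Prach and Lampert, 2022, Theorem 1), the gain is at most $\min(n,d)$. Equality holds when the columns are standard basis vectors and $\min(n,d)$ different ones occur.

The ReLU variance factor of Juston et al. (2025) equals $\mathbb E[\Gamma]/(2d)$. Their Gaussian formula gives $\mathbb E[\Gamma]\approx\sqrt{\pi d/2}$ for $n\ge d$ and large $d$. This value is used only for comparison.

SLL replaces $T_i$ by $\sum_j|A_{ij}|q_j/q_i$, with parameters $q_i>0$. The result is the AOL layer of $W\operatorname{diag}(q)$. The map $(W,q)\mapsto W\operatorname{diag}(q)$ is continuous, open and onto, so local maxima correspond. It is therefore enough to treat AOL.

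### 3.1 Balanced weights

A pair $i\ne j$ is an *edge* if $A_{ij}\ne0$, and a *non-edge* otherwise. Put $t_i=r_i/T_i$, and let $W^+$ have columns $t_iw_i$. The matrices $W$ and $A$ are called *balanced* if every $t_i=1$. In that case $\Gamma(W)=\sum_ir_i$. Define

$$F(W)=2\sum_ir_i-\sum_{i,j}|A_{ij}|.$$

**Theorem 1.** *For every $W$, $F(W)\le\Gamma(W)\le F(W^+)$. The second inequality is an equality exactly when $t_i=t_j$ on all edges. A balanced $W$ is a local maximum of $\Gamma$ if and only if it is a local maximum of $F$.*

*Proof.* The first inequality is the sum of $2r_i-T_i\le r_i^2/T_i$. For the second, $\sum_it_ir_i=\Gamma(W)$ and

$$\sum_{i,j}|A_{ij}|t_it_j\le\sum_{i,j}|A_{ij}|\frac{t_i^2+t_j^2}{2}=\sum_iT_it_i^2=\Gamma(W).$$

This also gives the case of equality. The last claim follows because $W\mapsto W^+$ is continuous and fixes balanced matrices. ∎

## 4 Lower Bound at a Local Maximum

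**Theorem 2.** *If $W$ is a local maximum of $\Gamma$, then $\Gamma(W)\ge\sqrt{\min(n,d)}$. If also $n\le d+1$, then $\Gamma(W)=\min(n,d)$.*

*Proof.* Two steps use the rotation

$$w_i(\theta)=w_i\cos\theta+r_iz\sin\theta,\qquad z\perp w_i,\quad\|z\|=1.\tag{1}$$

*Rank.* Suppose that $\operatorname{rank}W<\min(n,d)$. Then some column $w_i$ lies on an edge, and some unit $z$ is orthogonal to all columns. The rotation (1) keeps all lengths, increases no $T_j$ and decreases $T_i$. It therefore increases $\Gamma$. Hence $\operatorname{rank}W=\min(n,d)$.

*Balancing.* The connected components of the edge graph span mutually orthogonal subspaces. The gain is additive as long as each component moves within its own span, so each component is a local maximum there. Consider one component, with $n'$ columns spanning $\mathbb R^{d'}$. The derivative of its gain under $w_k\mapsto e^sw_k$ at $s=0$ is

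$$\sum_i|A_{ik}|(t_k^2-t_i^2),$$

and this must vanish. Starting from a largest $t_k$ and using connectedness, all $t_i$ are equal. After a common rescaling, the component is balanced and is a local maximum of $F$.

*Lower bound.* The one-sided derivative of $F$ when $w_i$ moves in a direction $z$ is at least $2\langle w_i/r_i,z\rangle-2\sum_j|\langle w_j,z\rangle|$. This expression is therefore nonpositive for all $z$. By the separation theorem,

$$w_i/r_i=\sum_jB_{ij}w_j\quad\text{for some }B_{ij}\in[-1,1].$$

The matrix $M_{ij}=\sqrt{r_ir_j}\,B_{ij}$ then fixes every vector $(\langle w_j,z\rangle/\sqrt{r_j})_j$. These vectors form a space of dimension $d'$, so

$$d'\le\|M\|_F^2\le\Big(\sum_ir_i\Big)^2.$$

The component thus has gain at least $\sqrt{d'}$. Summing over components proves the first claim.

*The case $n\le d+1$.* Let $n'\ge2$, so that every column lies on an edge. The columns orthogonal to $w_i$ must span $w_i^\perp\subset\mathbb R^{d'}$. Otherwise $z$ in (1) can be chosen orthogonal to all of them. For small $\theta\neq0$, the average change of $F$ over $\pm\theta$ would then be $2(1-\cos\theta)\sum_{j\ne i}|A_{ij}|>0$. Hence every column lies on at most $n'-d'$ edges.

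If $n\le d+1$, the numbers $n'-d'$ sum to at most one. Every component is then a single column or a pair of parallel columns. Both have gain and rank one, so $\Gamma(W)=\operatorname{rank}W$. ∎

## 5 Locked Weight Matrices

A balanced Gram matrix $A$ is called *locked* if it has three properties.

- **(L1)** $|A|$ is positive semidefinite.
- **(L2)** Some symmetric $S$ satisfies $AS=0$, $S_{ij}=\operatorname{sign}A_{ij}$ on edges, and $|S_{ij}|<1$ on non-edges.
- **(L3)** If $X$ is symmetric and supported on edges, and $z^TXz'=0$ for all $z,z'\in\ker A$, then $X=0$.

The first property controls the column lengths. The third says that the directions cannot move without breaking an orthogonality, and the second says that breaking one costs more than it gains.

A local maximum $W$ is called *strict* if every nearby $W'$ of equal gain has $\bar W'=O\bar W$ for an orthogonal matrix $O$.

### 5.1 Local maximality

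**Theorem 3.** *If $W\in\mathbb R^{d\times n}$ has rank $d$ and $A$ is locked, then $W$ is a local maximum of $\Gamma$. It is strict if $|A|$ is positive definite.*

*Proof.* Up to a left orthogonal factor, a nearby matrix has the form $W'=(W+\Delta)\operatorname{diag}(\rho)$. Here $W+\Delta$ has column lengths $r_i$, $\Delta$ is small, and $\rho$ is close to the all-ones vector $\mathbf 1$. Choose the orthogonal factor to minimize $\|\Delta\|_F$. Then $\Delta$ is orthogonal to $\Omega W$ for every skew-symmetric $\Omega$.

Put $X=W^T\Delta+\Delta^TW$ and $E=X+\Delta^T\Delta$. The matrix $E$ has zero diagonal. Let $e$ be the sum of $|E_{ij}|$ over ordered non-edges.

Suppose that $X$ vanishes on the diagonal and on the non-edges. Then $X=0$ by (L3). Since $W$ has full row rank, this forces $\Delta=\Omega W$ with $\Omega$ skew-symmetric, so $\Delta=0$. The linear map from $\Delta$ to those entries of $X$ is therefore injective on the orthogonal complement of the matrices $\Omega W$. It follows that $\|\Delta\|_F=O(e+\|\Delta\|_F^2)$, and hence $\|\Delta\|_F=O(e)$ for small $\Delta$.

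By (L2), $WS=0$ and so $\langle S,X\rangle=0$. For some constants $\eta,\eta'>0$ and all small $\Delta$,

$$\sum_{i,j}\big(|A_{ij}+E_{ij}|-|A_{ij}|\big)\ge\langle S,E\rangle+\eta e=\langle S,\Delta^T\Delta\rangle+\eta e\ge2\eta'\|\Delta\|_F.$$

Inserting the weights $\rho_i\rho_j$ changes the left side by $O(\|\rho-\mathbf 1\|\,\|\Delta\|_F)$. Since $|A|\mathbf 1=r$, this gives

$$F(W')\le F(W)-(\rho-\mathbf 1)^T|A|(\rho-\mathbf 1)-\eta'\|\Delta\|_F.\tag{2}$$

Local maximality follows from (L1) and Theorem 1.

Now let $|A|$ be positive definite, and let $W'$ be a nearby matrix with $\Gamma(W')=\Gamma(W)$. Then $F(W'^+)\ge F(W)$, so (2) applied to $W'^+$ gives $W'^+=OW$. By the case of equality in Theorem 1, $W'$ and $W'^+$ differ only by a positive scalar on each component. They therefore define the same layer. ∎

### 5.2 Changing the dimensions

**Theorem 4.**

*(a) Direct sums of locked matrices are locked, and their gains add. The matrix $(1)$ is locked.*

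*(b) Replacing a column $w$ by two copies of $w/2$ preserves lockedness, rank and gain.*

*(c) Let $\beta\ge1$ and $\gamma>0$. Suppose that there are locked matrices of ranks $d_1,d_2,\dots$, with $2\le d_{j+1}/d_j=O(1)$, at most $\beta d_j$ columns, and gain $O(d_j^\gamma)$. Then for every $d$, some direct sum of these matrices and copies of $(1)$ has rank $d$, at most $\beta d$ columns, and gain $O(d^\gamma)$.*

*Proof.* (a) Take $S$ block diagonal. Every $X$ in (L3) is also block diagonal.

(b) Call the copies $1$ and $1'$. Balance, rank, gain and (L1) are immediate. For (L2), duplicate the first row and column of $S$. Then set the entry $(1,1')$ to $1$ and both new diagonal entries to $2S_{11}-1$.

Property (L3) is invariant under positive column scalings. Applying it with either copy deleted shows that $X$ can be nonzero only at the pair $\{1,1'\}$. The kernel vector $e_1-e_{1'}$ shows that this entry also vanishes.

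(c) Subtract the largest possible $d_j$ repeatedly, and fill the bounded remainder with copies of $(1)$. Each $d_j$ is used $O(1)$ times, and $\sum_{d_j\le d}d_j^\gamma=O(d^\gamma)$. ∎

### 5.3 A small example

Let $A_0$ be the adjacency matrix of the graph of Hoffman and Singleton (1960). This graph has 50 vertices, degree 7 and girth 5. Its eigenvalues are $7,2,-3$, with multiplicities $1,28,21$. A multiple of $3I+A_0$ is balanced, has rank 29 and gain 15, and satisfies (L1).

Let $J$ denote an all-ones matrix. Then $K=20I-10A_0+J$ is a multiple of the projection onto the kernel, and $S=-K/9$ gives (L2).

For $X$ with edge values $x$, one has $\operatorname{tr}(KXKX)=2x^TMx$, where $M_{ij,kl}=K_{ik}K_{jl}+K_{il}K_{jk}$. This entry is $522$, $102$, $-8$ or $2$ when the two edges are at distance $0$, $1$, $2$ or more in the line graph. If $L$ is the adjacency matrix of the line graph, the distance-two matrix is $L^2-5L-12I$. Thus

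$$M=2J+640I+150L-10L^2\succeq300I,$$

because the spectrum of $L$ lies in $[-2,12]$. This proves (L3).

A layer with 50 inputs and 29 outputs therefore has a local maximum of gain 15. By Theorem 4, non-global local maxima exist whenever $d\ge29$ and $n\ge d+21$.

### 5.4 Fourier form

Let $G$ be a vector space over $\mathbb F_2$ with $n$ elements and characters $\chi_\xi$. Write $\hat c(\xi)=\sum_gc(g)\chi_\xi(g)$. Let $c\neq0$ be a real function with $\hat c\ge0$, and put

$$D=\operatorname{supp}c\setminus\{0\},\qquad\mathcal N=\{\xi:\hat c(\xi)=0\}.$$

The matrix $A_{gh}=c(0)\,c(g+h)/\|c\|_1^2$ is a balanced Gram matrix. It has rank $n-|\mathcal N|$ and gain $n\,c(0)/\|c\|_1$.

**Theorem 5.** *This matrix is locked if the following conditions hold.*

- **(F1)** $\widehat{|c|}\ge0$.
- **(F2)** *Some real $s$ has $\hat s$ supported on $\mathcal N$, $s=\operatorname{sign}c$ on $D$, and $|s|<1$ outside $D\cup\{0\}$.*
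- **(F3)** *For every $\delta$, if a real $x$ is supported on $D$, and $\hat x$ is invariant under translation by $\delta$ and vanishes on $\mathcal N\cap(\mathcal N+\delta)$, then $x=0$.*

*If $\widehat{|c|}>0$, then $|A|$ is positive definite.*

*Proof.* The characters diagonalize $A$ and $|A|$. This gives (L1), the last claim, and (L2) with $S_{gh}=s(g+h)$.

For $X$ as in (L3), put $x_\delta(g)=\sum_h\chi_\delta(h)X_{h+g,h}$. This function is supported on $D$, and $\hat x_\delta(\xi)=\chi_\xi^TX\chi_{\xi+\delta}$. The transform is $\delta$-invariant because $X$ is symmetric, and it vanishes on $\mathcal N\cap(\mathcal N+\delta)$. Hence every $x_\delta=0$, and $X=0$. ∎

Both constructions below use the classical Gauss and Weil bounds (Schmidt, 1976, Chapter II; Lidl and Niederreiter, 1997, Chapter 5). In a field of characteristic two and order $p$, let $\psi(x)=(-1)^{\operatorname{Tr}x}$. Let $a,h\ne0$, and let $\chi,\chi'$ be multiplicative characters, extended by zero at zero. Then

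$$\Big|\sum_x\chi(x)\psi(hx)\Big|\le\sqrt p,\quad\Big|\sum_{x\ne0}\psi\Big(hx+\frac ax\Big)\Big|\le2\sqrt p,\quad\Big|\sum_x\chi(x)\chi'(x+a)\psi(hx)\Big|\le2\sqrt p.\tag{3}$$

The last bound also holds for $h=0$ unless both characters are trivial.

## 6 Upper Bound for Halving Layers

**Theorem 6.** *For $d=2^{12j+4}$ with $j\ge1$, and $n=2d$, there is a local maximum with $\Gamma<8\sqrt d$ and $\bar W\bar W^T=(\Gamma/d)I$. For every $d$ and every $n\ge2d$, there is a local maximum with $\Gamma\le C\sqrt d$, where $C$ is an absolute constant.*

*Proof. Construction.* Let $\mathbb F=\mathbb F_{64}$ and $V=\mathbb F^j\times\mathbb F^j$. Put $Q(a,b)=a\cdot b$ and $B(v,v')=Q(v+v')+Q(v)+Q(v')$. For $\lambda\ne0$, the substitution $v\mapsto v+\xi/\lambda$ gives

$$\sum_v\psi\big(\lambda Q(v)+B(\xi,v)\big)=|V|^{1/2}\,\psi\big(Q(\xi)/\lambda\big).\tag{4}$$

Fix $\kappa\in\mathbb F\setminus\mathbb F_2$, and set

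$$G=V\times(\mathbb F/\mathbb F_2),\qquad D=\{(v,Q(v)+\kappa):v\in V\}.$$

Note that $0\notin D$. The characters of $G$ are $(v,\alpha)\mapsto\psi(B(\xi,v)+\tau\alpha)$ with $\operatorname{Tr}\tau=0$. Let $\Lambda=\{\lambda:\operatorname{Tr}\lambda=1\}$, fix $\lambda_1\in\Lambda$, and index this character by $(\xi,\lambda)$ with $\lambda=\lambda_1+\tau$.

A function $x$ supported on $D$ can be written as $x(v,Q(v)+\kappa)=\phi(v)\,\psi(\lambda_1(Q(v)+\kappa))$. Its transform is

$$\hat x(\xi,\lambda)=\psi(\kappa\lambda)\sum_v\phi(v)\,\psi\big(\lambda Q(v)+B(\xi,v)\big).\tag{5}$$

Let $f$ be the function with $\phi\equiv|V|^{-1/2}$, and put $c=1_{\{0\}}+f$. By (4),

$$\hat f(\xi,\lambda)=\psi\big(Q(\xi)/\lambda+\kappa\lambda\big)=\pm1,$$

and its mean is $f(0)=0$. Hence $A$ is a multiple of a projection, with $n=32|V|$ and rank $d=16|V|$. Since $T$ is scalar, $\bar W\bar W^T=(\Gamma/d)I$. The gain is $n/(1+|V|^{1/2})<8\sqrt d$.

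The transform of $|f|$ is $\pm1$ for $\tau\ne0$ by (4), and is nonnegative for $\tau=0$. This proves (F1). The function $s=|V|^{1/2}(f-1_{\{0\}})$ gives (F2).

*Condition (F3).* Let $\delta$ be the translation by $(\eta,\tau)$. Suppose that $x$ is as in (F3), with $\|\phi\|_2=1$. Write $\hat f^\delta$ for the translate of $\hat f$. Averaging over $V\times\Lambda$ and using the invariance of $\hat x$,

$$0=\mathbb E[\hat x^2(1-\hat f)(1-\hat f^\delta)]=1-2\,\mathbb E[\hat x^2\hat f]+\mathbb E[\hat x^2\hat f\hat f^\delta].\tag{6}$$

The invariance also means that

$$\psi\big(B(\eta,v)+\tau Q(v)+\tau\kappa\big)=1\quad\text{whenever }\phi(v)\ne0.\tag{7}$$

An average over $\Lambda$ is a sum over $\mathbb F$ with weights $(1-\psi(\lambda))/64$.

*The middle term of (6).* For fixed $\lambda$, (4) and (5) give

$$\mathbb E_\xi[\hat x^2\hat f]=\psi(\kappa\lambda)\sum_v\phi(v)\phi^*(\lambda v),\qquad\phi^*(v)=|V|^{-1/2}\sum_{v'}\phi(v')\psi(B(v,v')),$$

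and $\|\phi^*\|_2=1$. The dilations form a unitary representation of $\mathbb F^*$. Their weighted average is therefore a normal operator with eigenvalues $\mathbb E_\lambda[\psi(\kappa\lambda)\chi(\lambda)]$. Since $\kappa$ and $\kappa+1$ are nonzero, (3) bounds these by $16/64$. Thus $|\mathbb E[\hat x^2\hat f]|\le1/4$.

*The last term of (6), for $\tau=0$.* Here $\hat f\hat f^\delta=\psi((B(\xi,\eta)+Q(\eta))/\lambda)$. By (5) and (7),

$$\mathbb E_\xi[\hat x^2\hat f\hat f^\delta]=\sum_v\phi(v)\phi(v+\eta/\lambda).$$

The average of these translations has eigenvalues $\mathbb E_\lambda[\psi(a/\lambda)]$ with $a\in\mathbb F$. These equal $1$ for $a=0$, and are at least $-17/64$ otherwise by (3).

*The last term of (6), for $\tau\ne0$.* Put $\lambda'=\lambda+\tau$, $v_0=\eta/\tau$, $\xi=\zeta+\lambda v_0$ and $\phi_0(z)=\phi(v_0+z)$. With $\epsilon=\psi(\tau Q(v_0)+\tau\kappa)$,

$$\hat x=\pm\sum_z\phi_0(z)\psi\big(\lambda Q(z)+B(\zeta,z)\big),\qquad\hat f\hat f^\delta=\epsilon\,\psi\Big(\frac{\tau Q(\zeta)}{\lambda\lambda'}\Big).$$

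Condition (7) says that $\epsilon=\psi(\tau Q(z))$ on the support of $\phi_0$. Applying (4) in the variable $\zeta$ now gives

$$\mathbb E_\xi[\hat x^2\hat f\hat f^\delta]=|V|^{-1/2}\sum_{z,z'}\phi_0(z)\phi_0(z')\,\psi\big(Q(\lambda'z+\lambda z')/\tau\big).\tag{8}$$

Define the unit vector

$$\Phi(\gamma,\beta)=|V|^{-1/4}\sum_b\phi_0(\gamma+\beta/\tau,b)\,\psi(\beta\cdot b),$$

which does not depend on $\lambda$. Write $z=(a,b)$, $z'=(a',b')$ and $e=(\lambda'a+\lambda a')/\tau$. Summing over $b$ and $b'$ turns (8) into

$$\sum_{a,a'}\Phi\Big(a+\frac{\lambda'e}\tau,\lambda'e\Big)\Phi\Big(a'+\frac{\lambda e}\tau,\lambda e\Big)=\sum_{\gamma,\beta}\Phi(\gamma,\beta)\,\Phi(t\gamma,\beta/t),\qquad t=\frac{\lambda'}{\lambda}.$$

The last step uses $\lambda'(a+\lambda'e/\tau)=\lambda(a'+\lambda e/\tau)$, which holds in characteristic two.

The maps $(\gamma,\beta)\mapsto(t\gamma,\beta/t)$ give a unitary representation of $\mathbb F^*$. Their average over $\lambda$ is normal, with eigenvalues $\mathbb E_\lambda[\chi(1+\tau/\lambda)]$. These equal $1$ for trivial $\chi$. Otherwise $\sum_{\lambda\ne0,\tau}\chi(1+\tau/\lambda)=-1$, and (3) bounds their modulus by $17/64$.

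In both cases the right side of (6) is at least $1-\frac12-\frac{17}{64}>0$. This contradiction proves (F3). Theorems 3 to 5 give both claims. ∎

## 7 Upper Bound for Slightly Narrowing Layers

A layer that removes only a few dimensions needs a Gram matrix with a small kernel. Fix $\varepsilon>0$, and choose $\ell=2^i+1\ge65$ with $11/\ell\le\varepsilon/(1+\varepsilon)$. Let $\mathbb K$ be the field of order $p=2^{2ij}$, with $j$ odd and large. In this section the implied constants depend only on $\ell$.

### 7.1 Construction

Let $H$ be the group of nonzero $\ell$-th powers in $\mathbb K$, with density $\rho=|H|/p<1/\ell$. Since $\ell$ divides $\sqrt p+1$, the set $H$ is a union of $b=(\sqrt p+1)/\ell$ punctured lines over the subfield of order $\sqrt p$. Let $H'$ be the union of the punctured annihilators of these lines under $\psi(g\xi)$. Then

$$1_H(\xi)=\rho+\sum_{g\ne0}\omega(g)\psi(g\xi),\qquad\omega(g)=\frac{\sqrt p\,1_{H'}(g)-b}{p}.$$

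One has $p|\omega|=b+(\sqrt p-2b)1_{H'}$, and the transform of $1_{H'}$ is at least $-b$. Therefore

$$|\omega(g)|\ge\frac1{\ell\sqrt p},\qquad\theta(\xi):=\sum_{g\ne0}|\omega(g)|\psi(g\xi)\ge-\frac b{\sqrt p}\ge-\frac2\ell.\tag{9}$$

For $\xi\in\mathbb K^{11}$, let $N(\xi)$ count the coordinates that lie in $H$. Put

$$P(N)=\tfrac12(N-1)(N-2)=1-N+\binom N2.$$

The function $P(N(\xi))$ is nonnegative, and vanishes exactly when $N(\xi)\in\{1,2\}$. Its Fourier coefficients are as follows, where the *weight* of $g$ is its number of nonzero coordinates.

- At $g=0$, the coefficient is $c_0=1-11\rho+55\rho^2\in(\frac12,1)$.
- At weight one, it is $-(1-10\rho)\,\omega(g_u)$.
- At weight two, it is $\omega(g_u)\omega(g_v)$.
- At higher weights, it is zero.

Let $\mathcal C\subset\mathbb K^{11}$ be a Reed–Solomon code of dimension 8. Its nonzero words have weight at least 4. Its dual $\mathcal C^\perp$ has dimension 3 and minimum weight 9, so any three coordinates determine a dual word. Consequently,

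$$\text{each coset of }\mathcal C^\perp\text{ has }O\big(p^{\max(w-8,0)}\big)\text{ vectors of weight }w.\tag{10}$$

Take $G=\mathbb K^{11}/\mathcal C^\perp$, which has $n=p^8$ elements and characters $\psi(g\cdot\xi)$ with $\xi\in\mathcal C$. Define $\hat c(\xi)=P(N(\xi))$ on $\mathcal C$. Vectors of weight at most two remain distinct in $G$. Thus $c$ has the coefficients listed above, and $D$ is the set of vectors of weight one or two.

Each coordinate is uniform on $\mathcal C$, so $|\mathcal N|\le11n/\ell$. By (9), $\|c\|_1\ge(p-1)^2/(\ell^2p)$. The rank $d$ and the gain therefore satisfy

$$n\le(1+\varepsilon)d,\qquad\Gamma=O(p^7)=O(d^{7/8}).\tag{11}$$

Finally, put $z_u=\theta(\xi_u)-\rho\ge-3/\ell$. Then

$$\widehat{|c|}(\xi)=1+\sum_uz_u+\sum_{u<v}z_uz_v\ge1-\frac{33}\ell>0,\tag{12}$$

because this polynomial increases in each variable on $[-3/\ell,\infty)^{11}$. This gives (F1) with strict inequality.

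### 7.2 Sums of pairwise functions

The other two conditions rest on a finite statement. Consider 11 sites, each with a finite alphabet whose letters carry labels in $\{0,1\}^2$. At a *free* site all four labels occur. At every other site exactly the labels $00$ and $11$ occur. A word chooses one letter at each site, and $(N,N')$ denotes the sum of its labels.

**Theorem 7.** *Suppose that the number of free sites is zero or at least four. Let $y$ be a sum of functions that each depend on at most two sites. If $y=0$ whenever $N,N'\in\{1,2\}$, then $y=\alpha P(N)+\alpha'P(N')$ for some constants $\alpha,\alpha'$.*

*Proof.* Choose a blank letter with label $00$ at each site, and identify a word with its set $U$ of non-blank letters. Then

$$y(U)=y_0+\sum_{a\in U}y_a+\sum_{\{a,b\}\subset U}y_{ab}.$$

Let $U$ have total label $(1,1)$, and let $b$ be a non-blank letter at an unused site. Both $y(U)$ and $y(U\cup\{b\})$ vanish, so

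$$y_b+\sum_{a\in U}y_{ab}=0.\tag{13}$$

Let $e$ denote any letter with label $11$. Taking $U=\{e\}$ gives $y_e=-y_0$ and $y_{eb}=-y_b$. If $a$ has label $00$, taking $U=\{e,a\}$ gives $y_{ab}=0$ for every $b$, and then $y_a=-y_{ea}=0$. With no free sites, this proves that $y=y_0P(N)$.

Otherwise let $a$ and $a'$ have labels $10$ and $01$. Equation (13) gives

$$y_{ab}+y_{a'b}=-y_b.\tag{14}$$

For fixed $b$, any two choices of $a$ can be compared through a letter $a'$ at a further free site. Hence $y_{ab}$ does not depend on the choice of $a$, and likewise for $a'$. Changing one letter at a time shows that the pair coefficients take constant values $\alpha$, $\alpha'$ and $\beta$ on the label pairs $(10,10)$, $(01,01)$ and $(10,01)$.

By (14), $y_a=-\alpha-\beta$ and $y_{a'}=-\alpha'-\beta$. Equation (14) with $b=e$ gives $y_0=\alpha+\alpha'+2\beta$, while $y(\{a,a'\})=0$ gives $y_0=\alpha+\alpha'+\beta$. Thus $\beta=0$, and all coefficients agree with those of $\alpha P(N)+\alpha'P(N')$. ∎

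### 7.3 Norm estimate

A function on $D$ has a transform on all of $\mathbb K^{11}$. For $\delta\in\mathcal C$, this transform is $\delta$-invariant on $\mathcal C$ exactly when it is so on $\mathbb K^{11}$, since both statements mean that $\psi(g\cdot\delta)=1$ on the support. Put

$$\mathcal N_\delta=\{\xi\in\mathbb K^{11}:N(\xi),\,N(\xi+\delta)\in\{1,2\}\}.$$

**Theorem 8.** *Let $p$ be large and $\delta\in\mathcal C$. If $x$ is supported on $D$ and $\hat x$ is $\delta$-invariant, then*

$$\|x\|_2^2=O\big(\mathbb E[\hat x^2\,1_{\mathcal N_\delta}]\big).$$

*This holds both for the average over $\mathbb K^{11}$ and for the average over $\mathcal C$.*

*Proof.* Give $\xi_u\in\mathbb K$ the label $(1_H(\xi_u),1_H(\xi_u+\delta_u))$. Expand $1_H=\ell^{-1}\sum_{\chi^\ell=1}\chi$ and apply (3). This shows the following for large $p$.

- A site is free exactly when $\delta_u\ne0$. There are thus zero or at least four free sites.
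- Every nonempty label class has density at least $1/(2\ell^2)$.
- Every label class $R$ satisfies $\mathbb E[1_R(\xi_u)\psi(h\xi_u)]=O(p^{-1/2})$ for $h\ne0$.

Write $y=\hat x$, and let $\|y\|$ be its $L^2$ norm for the uniform probability on $\mathbb K^{11}$. Then $\|y\|=\|x\|_2$.

*The average over $\mathbb K^{11}$.* Draw $\xi$ uniformly. Independently, draw one uniform reference letter from each nonempty label class at each site. Let the alphabet at site $u$ consist of its reference letters and, as a separate letter, $\xi_u$. Define $\alpha,\alpha'$ as the coefficients named in the proof of Theorem 7, read from fixed pairs of reference letters. With no free sites, take $\alpha=y_0$ and $\alpha'=0$. The blanks are reference letters, so $\alpha,\alpha'$ do not depend on $\xi$.

The quantity

$$y(\xi)-\alpha P(N(\xi))-\alpha'P(N(\xi+\delta))$$

is a linear functional of the restriction of $y$ to these words. By Theorem 7, it vanishes on every pairwise sum that vanishes on the words in $\mathcal N_\delta$. It is therefore a linear combination of the values of $y$ at those words. The coefficients depend only on the pattern of labels, so they are bounded.

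There are at most $5^{11}$ words, and each has density $O(1)$ with respect to the uniform law. Squaring and averaging shows that, for some choice of the reference letters,

$$\|y-\alpha P(N(\cdot))-\alpha'P(N(\cdot+\delta))\|=O(\|y1_{\mathcal N_\delta}\|).$$

Averaging the function inside the norm with its $\delta$-translate allows $\alpha=\alpha'$. Since $y$ has mean zero and $P(N)$ has mean $c_0>\frac12$, it follows that $|\alpha|=O(\|y1_{\mathcal N_\delta}\|)$. As $P(N)$ is bounded, $\|y\|=O(\|y1_{\mathcal N_\delta}\|)$.

*The average over $\mathcal C$.* Poisson summation gives

$$\mathbb E_{\mathcal C}[y^21_{\mathcal N_\delta}]=\sum_{h\in\mathcal C^\perp}\mathbb E_{\mathbb K^{11}}\big[y^21_{\mathcal N_\delta}\,\psi(h\cdot\xi)\big].$$

Split $y$ into orthogonal parts $y_I$ according to the support $I$ of the frequency, so that $|I|\le2$. Split $1_{\mathcal N_\delta}$ into at most $4^{11}$ products of indicators of label classes. A word $h$ of weight $w$ has at least $w-4$ nonzero coordinates outside $I\cup I'$. Each contributes a factor $O(p^{-1/2})$ to a term containing $y_Iy_{I'}$. By (10), the terms with $h\ne0$ total

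$$\sum_{w=9}^{11}O\big(p^{\,w-8-(w-4)/2}\big)\|y\|^2=O(p^{-1/2})\|y\|^2.$$

For large $p$, this is at most half of the term with $h=0$. ∎

### 7.4 Gain bound

**Theorem 9.** *For every $\varepsilon>0$ and every $d$, there are $n_0\le(1+\varepsilon)d$ and a strict local maximum in $\mathbb R^{d\times n_0}$ of rank $d$ with $\Gamma\le C_\varepsilon d^{7/8}$. For every $n\ge n_0$, there is a local maximum in $\mathbb R^{d\times n}$ with the same gain.*

*Proof.* Equation (12) gives (F1) with strict inequality, and Theorem 8 gives (F3). It remains to prove (F2).

Work in either $\mathbb K^{11}$ or $G$. Consider the operator that sends a function $x$ on $D$ to the inverse transform of $1_{\mathcal N_0}\hat x$, restricted to $D$. Its quadratic form is $\mathbb E[\hat x^21_{\mathcal N_0}]$, so Theorem 8 bounds its inverse. Every function $t$ on $D$ thus has a unique extension $s$ with $\hat s=1_{\mathcal N_0}\hat x$ and $x$ supported on $D$. Moreover,

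$$\|s\|_2=O(\|t\|_2).\tag{15}$$

First extend $t=\operatorname{sign}c$ in $\mathbb K^{11}$, and call the result $s_0$. Since $|D|=O(p^2)$, one has $\|s_0\|_2=O(p)$. Coordinatewise multiplication by $H^{11}$ preserves $D$, $t$ and $\mathcal N_0$, so by uniqueness it preserves $s_0$. The orbit of a vector $g$ of weight $w$ has $|H|^w$ elements. Hence

$$|s_0(g)|=O(p^{1-w/2}).$$

Sum $s_0$ over the cosets of $\mathcal C^\perp$ to obtain a function $s_1$ on $G$. Its transform is the restriction of $\hat s_0$ to $\mathcal C$, so it is supported on $\mathcal N$. By (10), the vectors of weight $w$ in one coset contribute $O(p^{\max(w-8,0)+1-w/2})$. There are two cases.

- A coset outside $D\cup\{0\}$ contains only weights $w\ge3$. There $s_1=O(p^{-1/2})$.
- A coset in $D$ contains, apart from its representative, only weights $w\ge7$. There $s_1=t+O(p^{-3/2})$.

The error $t-s_1$ on $D$ therefore has Euclidean norm $O(p^{-1/2})$. Extend it in $G$ by (15), and add the extension to $s_1$. The resulting function equals $\operatorname{sign}c$ on $D$ and is $O(p^{-1/2})$ outside $D\cup\{0\}$. This proves (F2) for large $p$.

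By (11), the ranks obtained from consecutive odd values of $j$ have bounded ratios that are at least two. Theorems 3 to 5 complete the proof, since direct sums preserve the positive definiteness of $|A|$. ∎

## 8 Training Loss

The same weights obstruct an ordinary training problem. Let $x$ be a standard Gaussian vector in $\mathbb R^n$, and consider the reconstruction loss

$$\mathcal L(W,h)=\mathbb E\,\|x-h(\bar Wx)\|^2.$$

The decoder $h:\mathbb R^d\to\mathbb R^n$ is any 1-Lipschitz map. It may include a bias, an activation function and any number of later layers.

**Theorem 10.** *Let $d=2^{12j+4}$ with $j\ge1$, and $n=2d$. The minimum of $\mathcal L$ is $d$, and the zero decoder has loss $2d$. There are a matrix $W_0$ and a linear AOL decoder $h_0$ such that*

$$\mathcal L(W,h)\ge\mathcal L(W_0,h_0)>2d-6d^{3/4}$$

*for every $W$ in a neighborhood of $W_0$ and every 1-Lipschitz $h$.*

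*Proof.* Let $\Pi$ be the orthogonal projection onto a $d$-dimensional space containing the rows of $\bar W$, and put $Y=h(\bar Wx)$. The vector $(I-\Pi)x$ is centered and independent of $(\Pi x,Y)$. Hence $\mathcal L=d+\mathbb E\|\Pi x-Y\|^2$.

For an independent copy $Y'$ of $Y$, the Lipschitz property gives

$$\mathbb E\|Y-\mathbb EY\|^2=\tfrac12\mathbb E\|Y-Y'\|^2\le\Gamma(W)\le d.$$

Centering $Y$ and applying the triangle inequality in $L^2$ yields

$$\mathcal L(W,h)\ge d+\big(\sqrt d-\sqrt{\Gamma(W)}\big)^2.\tag{16}$$

If $\bar W\bar W^T=(\Gamma/d)I$, equality holds for $h=\sqrt{d/\Gamma}\,\bar W^T$. This matrix has orthonormal columns, so the AOL rescaling fixes it. The choice $W=[I\ \ I]$ attains the minimum $d$.

Now take $W_0$ from Theorem 6, and let $h_0$ be the corresponding decoder. Near $W_0$ one has $\Gamma(W)\le\Gamma(W_0)<8\sqrt d$, and (16) gives the claim. ∎

Identity layers can be inserted into $h_0$. Linear AOL networks of every depth at least two therefore have local minima that explain only an $O(d^{-1/4})$ fraction of the input variance, while their global minima explain one half.

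## 9 Conclusion

This article has shown that the shape of an AOL or SLL layer decides whether local optimization can always remove its variance decay. Square and widening layers have no spurious local maxima of the gain. Narrowing by any fixed proportion creates local maxima that keep a vanishing fraction of the variance. For halving layers, the worst ones are of the same order as a Gaussian initialization. The cause is the rescaling formula: under Spectral Normalization, the gain $\|W\|_F^2/\|W\|_2^2$ can be increased whenever it is not maximal, by raising a smaller singular value.

Several questions remain open. For ratios $n/d$ strictly between one and two, the exponent of the worst local maximum is only placed between $1/2$ and $7/8$. The smallest difference $n-d$ that permits a spurious maximum is only placed between 2 and 21. The maxima of Theorem 6 are not strict, and it is not known whether strict ones of order $\sqrt d$ exist. Whether training from a random initialization is attracted to such points is left for future work.
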